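# Mimicking Minors of Directed Networks

Claude

*Autonomous unpublished manuscript*

A mimicking minor of a network with $q$ terminals is a minor of its underlying graph that, with new capacities, has the same min-cut value for every subset of the terminals. Mimicking minors of size bounded in $q$ are known for directed outerplanar networks and for undirected planar networks. It is shown that every directed planar network has one with $2^{O(q)}$ vertices, and one with $q^{O(p)}$ vertices if the terminals lie on $p$ faces. For general networks no bound exists: there are arbitrarily large networks with six terminals and tree-width at most 7 in which every mimicking minor keeps all the vertices. Undirected examples exist with eight terminals. If the cut values may change by a factor $1\pm\varepsilon$, then every network has a minor of size bounded in $q$ and $\varepsilon$. The upper bounds are existence results; no efficient construction is claimed.

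## 1. INTRODUCTION

When a network is one piece of a larger flow problem, the rest of the problem sees it only through its terminals. What matters is the capacity of a minimum cut between each subset of the terminals and the remaining ones. A second network with the same terminals and the same values is called a *mimicking network*. Hagerup et al. [6] showed that a network with $q$ terminals always has a mimicking network with $2^{2^q}$ vertices. Their construction identifies vertices that may be far apart, so it can destroy the structure of the graph.

Arikati, Chaudhuri, and Zaroliagis [1] had to replace pieces of a directed planar network without losing planarity. They proved that a directed outerplanar network has a mimicking network with $q^22^{q+2}$ vertices whose underlying graph is a minor of the original one. We call such a network a *mimicking minor*, and we ask how far their theorem extends. Which directed networks have a mimicking minor whose size is bounded by a function of $q$ alone?

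For outerplanar and bounded tree-width networks, Chaudhuri et al. [3] obtained mimicking networks of size $O(q)$; for bounded tree-width these need not be minors. The results for planar networks concern the undirected case. There, Krauthgamer and Rika [11, 12] found mimicking minors of size $O(q2^{2q})$, and of size $O(p2^{2p}q^4)$ for terminals on $p$ faces. Karpov et al. [9] showed that $2^{q-2}$ edges can be necessary. For one face, Goranci et al. [5] gave planar mimicking networks of size $O(q^2)$, which are not minors. The closest directed result that we know concerns distances: Chen and Tan [4] realize the distances among $q$ terminals on one face in a planar digraph of size $O(q^6)$, again not a minor.

The minors in [1, 11, 12] are obtained by contracting edges that lie in none of the chosen minimum cuts. In directed planar networks this fails already for two terminals. Join both terminals to every vertex of a long path of negligible capacity. Let the path vertices alternate between two kinds. The first kind has capacity 2 from each terminal and capacity 1 back, and the second kind has the reverse. Then every edge lies in one of the two minimum cuts.

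We show (Section 4) that every directed planar network nevertheless has a mimicking minor with $2^{O(q)}$ vertices. Up to the constant in the exponent, this equals the undirected bound. For terminals on $p$ faces we obtain $q^{O(p)}$ vertices. To our knowledge, no bound in terms of $q$ was known for directed planar networks, even if the mimicking network is only required to be planar.

We also show (Section 3) that some restriction on the graph is needed. There are arbitrarily large networks with six terminals, whose nonterminals induce a path, such that no minor with fewer vertices mimics them, whatever capacities it receives. The same holds for undirected networks with eight terminals. Two results are related. Krauthgamer and Mosenzon [10] use a path attached to terminals to show that exact *multicommodity* sparsifiers have unbounded size; for cuts, in contrast, small sparsifiers exist and only the minor requirement fails. Ju and Czech [8] exhibit cut functions that force a cycle among the nonterminals, whereas our cut functions are realized by a path that cannot be shortened. Finally (Section 5), the obstruction disappears for all networks once an arbitrarily small relative error is allowed.

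Viewing minimum cuts as dual cycles, and keeping only those that are single cycles, follows [11, 12]. The description of planar flows by dual potentials goes back to Hassin [7]. Lemma 4.4 was suggested by the fact that graphs of linear growth have bounded tree-width [2].

## 2. PRELIMINARIES

### 2.1. *Flows and Cuts*

A *network* is a simple undirected graph with a set $Q$ of $q\ge2$ terminals, in which every edge $uv$ gives two *darts* $(u,v)$ and $(v,u)$, each with a nonnegative capacity $c$. A dart of positive capacity is an *arc*. The network is *undirected* if opposite darts have equal capacities. For a vertex set $S$, we write $\delta(S)$ for the edges with one end in $S$, and $\delta^+(S)$ for the darts leaving $S$. For $R\subseteq Q$, an *$R$-cut* is a set $S$ with $S\cap Q=R$, and its capacity is $c(\delta^+(S))$. The *cut function* $b(R)$ is the minimum capacity of an $R$-cut.

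A function $f$ on darts is *balanced* if $f(u,v)=-f(v,u)$ and the net outflow at every nonterminal is zero. A *flow* is a balanced function with $f\le c$. Its *external flow* lists the net outflows at the terminals, and its *$R$-value* is the total net outflow at $R$. The maximum $R$-value is $b(R)$. Conversely, a vector $x$ with $x(Q)=0$ is the external flow of some flow iff $x(R)\le b(R)$ for all $R$ [6]. Hence two networks have the same cut function iff they have the same external flows. In this case they *mimic* each other.

### 2.2. *Mimicking Minors*

A *minor* is obtained by deleting edges, deleting nonterminals, and contracting edges that have a nonterminal end. Loops are dropped and parallel edges are merged. A *mimicking minor* of $G$ is a minor of $G$ with capacities, chosen freely, that make it mimic $G$.

Lowering every capacity above $\max_R b(R)$ to that value does not change $b$. This has two consequences. First, by compactness, the cut functions attainable on a fixed graph form a closed set. Second, we may allow infinite capacities as long as $b$ is finite. An edge with infinite capacity in both directions can then be contracted.

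## 3. NETWORKS WITHOUT SMALL MIMICKING MINORS

The idea in this section is to wind a path $m$ times around six terminals, and to show that the external flows record the number of turns.

Let $m\ge2$. The network $N_m$ has terminals $t_1,\dots,t_6$, with indices taken modulo 6, and a path $v_1\cdots v_{6m}$ with $v_1=t_1$ and $v_{6m}=t_6$. Every edge of the path is an arc from its odd end to its even end. For $1<i<6m$ there is an arc from $t_i$ to $v_i$ if $i$ is odd, and from $v_i$ to $t_i$ if $i$ is even. All arcs have capacity 1. The following properties are immediate.

(a) For distinct terminals, a directed path from $t_i$ to $t_j$ exists iff $i$ is odd and $j\equiv i\pm1$.

(b) $b(\{t_i\})=m$ for odd $i$, and $b(Q-t_i)=m$ for even $i$.

(c) For $1\le i\le6$ there is a flow $f_i$ from the odd to the even terminal among $t_i,t_{i+1}$. Its value is $m$ for $i\le5$, and $m-1$ for $i=6$.

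These properties depend only on the set of external flows. So they hold in every network that mimics $N_m$.

LEMMA 3.1. *Let $M$ mimic $N_m$. If the nonterminals of $M$ induce a forest, then this forest contains a path with $6m-2$ vertices.*

*Proof.* Delete the nonterminals that lie on no directed walk from an odd to an even terminal, and the edges that carry no arc. The external flows do not change. Let $I(v)$ be the set of odd indices $i$ such that $v$ is reachable from $t_i$. Since $v$ reaches an even terminal, (a) shows that $I(v)$ is $\{i\}$ for an odd $i$, or $\{i-1,i+1\}$ for an even $i$. In both cases give $v$ the label $i$. Then $t_i$ has label $i$.

Along an arc the set $I$ can only grow, so the label changes by $0$ or $\pm1$ modulo 6. Let $\omega(u,v)\in\{0,\pm1\}$ be the change of label from $u$ to $v$. The sum of $\omega$ is zero on every directed cycle. It is 1 on every directed path between $t_i$ and $t_{i+1}$, when the path is read from $t_i$ to $t_{i+1}$. Put
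$$g=f_1-f_2+f_3-f_4+f_5-f_6 .$$
Each term moves its value from $t_i$ to $t_{i+1}$. So $g$ moves one unit from $t_1$ to $t_6$, and, summing over the edges,
$$\sum_e g(e)\omega(e)=6m-1 .$$

We now choose the flows so that $g$ does not pass through a terminal. Start with acyclic flows. By (a), $f_i$ then touches no terminal other than $t_i$ and $t_{i+1}$. Let $i$ be odd, and let $X$ be a minimum $\{t_i\}$-cut. Let $f,f'$ be the two flows leaving $t_i$, where $f$ has value $m$. By (b), $f$ saturates $\delta^+(X)$, so $h=f-f'$ is nonnegative on $\delta^+(X)$. As long as the darts with $h>0$ contain a cycle inside $X$, add flow to $f'$ around this cycle until $h$ vanishes on one of its edges. On each edge $f'$ moves toward $f$, so it remains a flow.

Afterward no dart with $h>0$ enters $t_i$. Otherwise, following such darts backward, we would stay in $X$ and close a cycle. If $f$ and $f'$ have equal values, it follows that $h$ vanishes on all edges at $t_i$. Even terminals are treated in the same way, with all arcs reversed. The changes made for one terminal affect no edge at another terminal.

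Now $g$ vanishes on all edges at $t_2,\dots,t_5$, and no dart with $g>0$ enters $t_1$ or leaves $t_6$. As the nonterminals induce a forest, the darts with $g>0$ contain no cycle. Thus $g$ is a convex combination of simple $t_1$-$t_6$ paths whose inner vertices are nonterminals. On one of these paths $\omega$ sums to at least $6m-1$, so this path has at least $6m-1$ edges. ∎

THEOREM 3.1. *For every $m\ge2$, the six-terminal network $N_m$ has $6m+4$ vertices and tree-width at most 7, and it has no mimicking minor with fewer vertices. There is also an undirected network with eight terminals, unit capacities, and $6m+6$ vertices that has no mimicking minor with fewer vertices.*

*Proof.* The nonterminals of $N_m$ induce a path, which gives the bound on the tree-width. In any minor they induce a forest, so Lemma 3.1 applies.

To obtain the undirected network $U_m$, forget the directions in $N_m$ and add terminals $s^*,t^*$. Join $s^*$ to every even nonterminal and $t^*$ to every odd one, with capacity 1. Send one unit against every arc of $N_m$, one unit on every edge out of $s^*$, and one unit on every edge into $t^*$. This is a flow. Its residual network consists of $N_m$ with doubled capacities, together with arcs entering $s^*$ and arcs leaving $t^*$.

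Let $M$ mimic $U_m$, and take a flow in $M$ with the same external flow. Passing to residual networks translates both sets of external flows by the same vector, so the two residual networks mimic each other. Hence in the residual network of $M$ no path leads from $s^*$ to another terminal, or from another terminal to $t^*$. Deleting $s^*$ and $t^*$ and halving the capacities therefore leaves a network that mimics $N_m$. Apply Lemma 3.1 again. ∎

## 4. PLANAR NETWORKS

Call a network *irreducible* if no proper minor of it is a mimicking minor. Every network has an irreducible mimicking minor. The components of this minor are irreducible, and each contains a terminal. It is therefore enough to bound the size of a connected irreducible plane network $H$ with at least three vertices.

The plan is as follows. The dual of $H$ is covered by cycles that represent minimum cuts. We show that, apart from a few exceptional places, these cycles form a square grid. The grid cannot be large in two directions, so if $H$ is large, then the grid rolls up into a long tube. The cycles run along the tube in two opposite families, and this allows us to shorten it.

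### 4.1. *Circuits*

LEMMA 4.1. *The graph $H$ has positive capacities for which it is irreducible, every $R\subseteq Q$ has a unique minimum cut $S_R$, and:*

(i) *every edge lies in some $\delta(S_R)$;*

(ii) *for every $R$, every nonterminal has at least two neighbors on its own side of $S_R$.*

*Proof.* By Section 2.2, the capacity vectors that make $H$ irreducible form a relatively open set. Choose such a vector, and minimum cuts $S_R$, so that $\sum_R|\delta(S_R)|$ is as small as possible. Add a small constant to all capacities, and then a much smaller generic perturbation. The minimum cuts become unique. They are old minimum cuts with the fewest edges, so the sum is still minimal.

An edge violating (i) could be contracted. A nonterminal of degree at most 2 could be deleted or suppressed. So let $v$ be a nonterminal of degree at least 3 that violates (ii). By symmetry assume $v\in S_R$. It has exactly one neighbor $u$ in $S_R$, since otherwise $S_R-v$ would be cheaper. Let $\sigma$ be the total capacity of the darts from $v$ to its other neighbors. No flow sends more than $\sigma$ along $(u,v)$, so replacing $c(u,v)$ by $\min\{c(u,v),\sigma\}$ preserves $b$. All chosen cuts remain minimum. But now $S_R-v$ is also minimum and has fewer edges, a contradiction. ∎

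Fix these capacities, and let $D$ be the dual of $H$. We identify the faces of $D$ with the vertices of $H$, and each dart of $D$ with the dart of $H$ that crosses it from left to right. The *length* of a dart is its capacity. If $f$ is balanced and $Z$ is a closed walk in $D$, then the sum of $f$ along $Z$ is
$$f(Z)=\sum_{t\in Q}n_t x_t, \tag{1}$$
where $x_t$ is the net outflow at $t$ and $n_t$ is the winding number of $Z$ around $t$.

A *circuit* is a simple directed cycle of $D$ that equals $\delta^+(S_R)$ for some $R$. Every $\delta^+(S_R)$ is an edge-disjoint union of simple directed cycles, and each of these is a circuit. Indeed, let one of them have left side $S'$, put $R'=S'\cap Q$, and suppose $S'\ne S_{R'}$. The integer function $h=1_{S_R}-1_{S'}+1_{S_{R'}}$ agrees with $1_R$ on $Q$ and satisfies
$$\sum_{(u,v)} c(u,v)\max\{0,h(u)-h(v)\}<b(R).$$
Then $\{h\ge1\}$ is an $R$-cut of capacity less than $b(R)$, which is impossible.

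Let $K$ be the maximum of $q$ and the number of circuits. We shall prove that $H$ has $K^{O(1)}$ edges. Every edge of $D$ lies on a circuit, so all degrees in $D$ are between 3 and $2K$.

For each circuit $C=\delta^+(S_R)$, fix a flow $f_C$ of maximum $R$-value that saturates the darts of $C$ and no others. It exists because $S_R$ remains minimum when all other capacities are lowered slightly.

LEMMA 4.2. *Let $C,C'$ be circuits with left sides $S,S'$. Every component of $H[S-S']$ contains a terminal.*

*Proof.* Consider a dart leaving such a component. Either it belongs to $C$ and not to $C'$, or its reverse belongs to $C'$ and not to $C$. In both cases $f_C-f_{C'}$ is positive on it. Since $f_C-f_{C'}$ is balanced, the component contains a terminal. ∎

### 4.2. *Excluding Large Grids*

Give each edge the positive *weight* $w(e)=\max_C|f_C(e)|$, and put $\kappa=3K$.

LEMMA 4.3. *If $Y$ is a set of nonterminals lying on one side of a circuit $C$, then $w(\delta(Y)\cap C)\le\kappa\,w(\delta(Y)-C)$. If $X$ is any set of nonterminals, then the edges of $H[X]$ have total weight at most $\kappa K\,w(\delta(X))$.*

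*Proof.* Let $A=\delta(Y)\cap C$, directed as in $C$, and let $W=w(\delta(Y)-C)$. Conservation gives $|f(A)|\le W$ for each of the chosen flows $f$. Taking $f=f_C$ gives $c(A)\le W$. Since $f\le c$, we get $\sum_{e\in A}|f(e)|\le2c(A)+W\le3W$. Summing over the flows proves the first statement. For the second, apply the first to the part of $X$ on the left of $C$, and sum over all circuits $C$. ∎

LEMMA 4.4. *Let $L_0=(4\kappa+2)q^2K+1$. There are no two families of $L_0$ paths in $D$ such that the paths in each family are vertex-disjoint and every path of one family intersects every path of the other.*

*Proof.* Regard each edge $e$ of $D$ as an interval of length $w(e)$. Let $\rho$ be the lightest of the $2L_0$ paths, let $r>0$ be its weight, and let $o$ be a vertex of $\rho$. On each path of the other family, mark a stretch of weight exactly $r$ that contains a vertex of $\rho$. Let $\mu(e)\le\min\{w(e),r\}$ be the marked amount of $e$. Every edge with $\mu(e)>0$ has an end at $w$-distance at most $2r$ from $o$. Some circuit $C$ has $\mu(C)\ge L_0r/K$.

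Apply the max-flow min-cut theorem on each side of $C$, with capacities $\kappa w$. By Lemma 4.3, we can route paths in $H$ from the terminals on the left of $C$ to those on its right, so that each path crosses $C$ once, each dart $e$ of $C$ carries $\mu(e)$, and every edge carries at most $\kappa w$. The paths between some one pair of terminals carry a total $V\ge\mu(C)/q^2$. Let $g$ be their sum.

By (1), $g$ sums to a multiple of $V$ on every closed walk of $D$. So there is a potential $\psi$ on the vertices of $D$, with values in the circle $\mathbb R/V\mathbb Z$, that increases by $g(e)$ along each dart $e$. On $C$ the values of $g$ are nonnegative and sum to $V$, so the darts of $C$ give intervals that cover this circle. Each nontrivial interval has length at most $r$ and has an end within $2\kappa r$ of $\psi(o)$. Hence $V\le(4\kappa+2)r$, which contradicts the choice of $L_0$. ∎

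### 4.3. *The Local Structure of the Dual*

The *transition* of a circuit at one of its vertices is the pair of darts by which it enters and leaves. Two circuits *meet* at a vertex if both contain it and their transitions there differ.

LEMMA 4.5. *The vertices at which two circuits $C,C'$ meet can be partitioned into $O(q)$ classes, each of which occurs in opposite cyclic orders on $C$ and $C'$.*

*Proof.* This is clear if $C'$ is the reverse of $C$. Otherwise their common part consists of $N$ disjoint paths, possibly single vertices. We first divide these paths into $O(q)$ *runs*, such that the paths of a run are consecutive on $C$, and consecutive in the reverse order on $C'$. If $N\le2$, each path is a run.

Let $N\ge3$. Contracting the common paths in $C\cup C'$ gives a connected loopless 4-regular plane graph with $2N$ edges and $N+2$ faces. By Lemma 4.2, at most $q$ faces lie to the left of exactly one circuit. Every edge borders exactly one of the remaining faces. These number at least $N+2-q$ and have total degree $2N$, so at least $N-3q$ of them are digons. Such a digon has one edge from each circuit. It lies to the left of both or to the right of both, so its two edges have opposite directions. Cutting $C$ at its at most $3q$ other edges, or at one edge if there are none, gives the runs.

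If both circuits traverse a nontrivial common path in the same direction, then they meet only at its two ends. In each run, put the last ends of such paths into one class and all other meetings into a second class. ∎

A *triangle* consists of three circuits $C_1,C_2,C_3$ and vertices $x_{12},x_{13},x_{23}$, not necessarily distinct, with two properties: $C_i$ and $C_j$ meet at $x_{ij}$, and the two vertices belonging to $C_i$ are joined by a subpath of $C_i$ with at most five edges.

LEMMA 4.6. *There are $O(q^3K^3)$ triangles.*

*Proof.* Fix the three circuits, and one class of Lemma 4.5 for each pair. A vertex of $C_i$ lies on the subpaths of only $O(1)$ of the corresponding triangles. If there were more than a suitable constant number of these triangles, three of them would have disjoint subpaths on each circuit. The cyclic order of these three would be opposite on every two of $C_1,C_2,C_3$, which is impossible. ∎

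Call a vertex of $D$ *singular* if it is a vertex $x_{ij}$ of a triangle or lies on a circuit with at most two edges. There are $K^{O(1)}$ singular vertices. At a nonsingular vertex exactly two transitions occur, since three would give a triangle and the degree is at least 3. They divide the circuits through the vertex into two *bundles*. Either the degree is 4, or it is 3 and one edge is *shared* by the two bundles.

Let $xy$ be an edge with nonsingular ends. Two circuits containing this edge meet at $x$ iff they meet at $y$. For if they met at $x$ only, they would form a triangle with a circuit of the other bundle at $y$. So the edge carries the same bundle, or the same two bundles, at both ends. In particular, the shared edges with nonsingular ends form a matching.

Contract this matching. Call the resulting graph $\hat D$ and its vertices *nodes*. A node is *plain* if it is a contracted edge or a nonsingular vertex of degree 4. Every other node is singular or adjacent to a singular vertex, so there are $K^{O(1)}$ of them. A plain node has four edges, two for each bundle, and circuits from different bundles meet at each of its one or two vertices. A walk that goes straight through a contracted node uses the contracted edge.

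A corner of a face at a plain node is a *switch* if its two edges belong to different bundles. A face is *good* if it is a nonterminal, has degree 4 in $\hat D$, and has only plain corners. A node is *flat* if all its faces are good.

LEMMA 4.7. *The switches of a good face are either all four corners or two opposite corners. All but $K^{O(1)}$ nodes are flat.*

*Proof.* Consider a nonterminal face of degree at most 4 with plain corners. The switches divide its boundary into sides. Each side lies on a circuit, which also contains the contracted edges at the ends of the side. Suppose that there is at most one switch, or that there are two and one side is a single edge. Then one circuit contains all but at most one of the edges of the face in $D$, contrary to Lemma 4.1(ii). Three switches would give a triangle. So the face has degree 4, and its switches are as claimed.

Euler's formula for $\hat D$ states that $\deg-4$, summed over all nodes and faces, equals $-8$. Negative terms come only from nodes that are not plain, from faces incident to them, and from terminals. They total $K^{O(1)}$ in absolute value, and hence so do the positive terms. Thus the faces that are not good have total degree $K^{O(1)}$. ∎

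### 4.4. *The Tube*

Let $L$ be a large power of $K$, to be fixed below.

LEMMA 4.8. *If $\hat D$ has more than $K^{O(1)}L^2$ nodes, then there is a map $\Phi$ from the square grid on $[-L,L]^2$ to $\hat D$ with the following properties.*

(i) *It sends points to flat nodes and squares to faces, and it preserves the cyclic order of the four edges at each point.*

(ii) *There is a nonzero integer vector $\pi$, with $\|\pi\|_\infty<L_0$, such that two points have the same image iff they differ by a multiple of $\pi$.*

*Proof.* A *hook* is a walk of length at most $30L$ whose inner nodes are flat and which goes straight except for at most one turn. Each dart begins $O(L^2)$ hooks. By Lemma 4.7, some flat node is joined by no hook to a node that is not flat. Starting there, define $\Phi(x,y)$ on the larger box $B=[-10L,10L]^2$ by taking $x$ steps in one direction and then $y$ steps in the perpendicular direction. All faces encountered are quadrilaterals, so (i) follows by induction on the rows.

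Suppose that two points of $[-L,L]^2$ have the same image. Let $\tau$ be the orientation-preserving symmetry of the grid that takes the first to the second and matches the images of their darts. The identity $\Phi\tau=\Phi$ propagates along edges throughout $B\cap\tau^{-1}B$. If $\tau$ were a rotation, its center would lie well inside $B$. Then $\Phi$ would identify two darts of one node, of one edge, or of one face, which is impossible. So $\tau$ is a translation.

Two such translations cannot be linearly independent. If they were, every neighbor of a point in the parallelogram that they span could be translated back into the parallelogram without leaving $B$. The image of $\Phi$ would then be closed under adjacency. All nodes would be flat, contrary to Euler's formula. Hence all these translations are multiples of a shortest one, $\pi$. Finally, $\Phi$ is not injective on $[1,L_0]^2$, since otherwise the rows and columns would contradict Lemma 4.4. ∎

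Assume from now on that $\Phi$ exists. We shall derive a contradiction. All points used below are within distance $K^{O(1)}$ of the origin, with an exponent that does not depend on $L$. We take $L$ larger than this distance and ignore the boundary of the grid.

Let $\tilde D$ be the grid with the contracted edges restored. Its faces are copies of nonterminals. So every balanced function, lifted to $\tilde D$, is the difference of a real potential along each dart.

A *strand* is a maximal path of the grid that follows one bundle. Each square has an even number of switches. We can therefore color the edges red and blue so that each strand has one color and the two strands at a point have different colors. By Lemma 4.7, each color occurs twice around every square, as it does around every point.

Introduce the *time* $s=x+y$ and the *position* $z=x-y$. The midpoints of edges are the points at which $s$ and $z$ are both half-integers. The four midpoints around any integer pair $(s,z)$ surround a grid point or a square, so two of them are red and two are blue. Consequently the color has the form $\chi_1(s)+\chi_2(z)$ modulo 2. If $\chi_1$ and $\chi_2$ each took equal values at some two consecutive arguments, there would be four such midpoints of one color. So one of the two functions alternates. After a reflection that exchanges $s$ and $z$, we may assume that $\chi_2$ does.

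It follows that, between two consecutive times, all red edges change position in one direction and all blue edges in the other. Hence there is a function $u$, with $u(0)=0$ and steps $\pm1$, such that the red and blue strands are
$$A_i:\ z=2i+u(s),\qquad B_j:\ z=2j-u(s).$$
The strands $A_i$ and $B_j$ have a common point at time $s$ iff $u(s)=j-i$.

LEMMA 4.9. (i) *We have $|u(s)|\le4K+1$.*

(ii) *The circuits on the strands of one color run forward in time, and those on the strands of the other color run backward.*

(iii) *If $\pi=(\pi_1,\pi_2)$ and $\pi_1+\pi_2\ne0$, then $u$ has period $2|\pi_1+\pi_2|$.*

*Proof.* (i) Suppose $|u(s_1)|\ge4K+2$. Choose $2K+1$ consecutive red strands and $2K+1$ consecutive blue strands such that all differences $j-i$ lie strictly between $0$ and $u(s_1)$. Some circuit $C$ lies on three of the red strands, and some circuit $C'$ on three of the blue ones. The two middle strands cross at a time between $0$ and $s_1$. One of the four faces at this crossing is to the left of $C$ and to the right of $C'$.

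This face lies between the two outer red strands and between the two outer blue strands. At times $0$ and $s_1$, these two ranges of positions are disjoint. So the four outer strands enclose the face in a bounded region of nonterminals. This contradicts Lemma 4.2.

(ii) Suppose that a red strand carrying $C$ and a blue strand carrying $C'$ have two common points and run in the same direction. Between the two points, $f_C-f_{C'}$ has a positive sum along the red strand and a nonpositive sum along the blue one. This is impossible for the difference of a potential. By (i), $u$ takes each of two consecutive values $k,k+1$ at least twice within $O(K)$ steps. So every $A_i$ runs opposite to both $B_{i+k}$ and $B_{i+k+1}$, and (ii) follows.

(iii) Translation by $\pi$ preserves or exchanges the colors, so translation by $2\pi$ preserves them. The steps of $u$ therefore have the stated period. By (i), they sum to zero over a period. ∎

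We name the colors so that red circuits run forward in time. The next lemma shows that the tube cannot close up in the direction of time.

LEMMA 4.10. *We have $\pi_1\pi_2\le0$.*

*Proof.* Otherwise we may assume $\pi_1\ge\pi_2>0$. If $\pi_1=\pi_2$, then points in different positions have different images. By Lemma 4.9(iii), the image of each strand is closed, so it is a whole circuit. By Lemma 4.9(i), red strands with distant indices give more than $K$ disjoint circuits, a contradiction.

So let $\lambda=\pi_2/\pi_1<1$, and put $\eta=y-\lambda x$. Let $\rho_0$ be the staircase path through the points $(x,\lfloor\lambda x\rfloor)$ and $(x+1,\lfloor\lambda x\rfloor)$, and let $\rho_k=\rho_0+(0,2k)$. The images of these paths are disjoint rings around the tube. Let $W_k$ be the weight of the $k$th ring, including the contracted edges at its nodes. Lemma 4.3, applied to the faces between $\rho_{-k}$ and $\rho_k$, gives $\sum_{|i|<k}W_i\le\kappa K(W_{-k}+W_k)$. Therefore
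$$\sum_{|i|\le n}W_i\ge\Bigl(1+\frac1{\kappa K}\Bigr)^nW_0. \tag{2}$$
We show that the left side is at most $(nK)^{O(1)}W_0$. For a suitable $n=K^{O(1)}$, this contradicts (2).

Let $\psi_C$ be the potential of $f_C$ on $\tilde D$ that vanishes at a fixed vertex of the node at the origin. Let $\Psi$ consist of these potentials and the zero function, and put
$$\theta(v)=\max_{\psi\in\Psi}\psi(v)-\min_{\psi\in\Psi}\psi(v).$$
All vertices considered below are within $(nK)^{O(1)}$ steps of the origin. On those that belong to nodes of $\rho_0$, we thus have $\theta\le\Delta$ for some $\Delta=(nK)^{O(1)}W_0$.

Let $v$ lie above $\rho_0$, and let $v'$ be the next vertex in time on a strand through $v$. We have $2\eta=(1-\lambda)s-(1+\lambda)z$ and $1-\lambda\ge1/L_0$, while $z$ varies by $O(K)$ on a strand. So the strand, followed backward in time from $v$, reaches $\rho_0$ in $(nK)^{O(1)}$ steps.

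Suppose that the strand is red and carries $C$. Since $f_C$ saturates $C$, the function $\psi_C-\psi$ is nondecreasing in time along the strand for every $\psi\in\Psi$. Comparing with the earlier vertex on $\rho_0$ gives $\psi_C(v)\ge\max_\psi\psi(v)-\Delta$. Hence
$$\theta(v)\le\max_\psi(\psi_C-\psi)(v)+\Delta\le\max_\psi(\psi_C-\psi)(v')+\Delta\le\theta(v')+\Delta .$$
For a blue strand the same argument applies with all signs reversed.

Now walk horizontally from $v$ in the direction of increasing $x$. Every step, including a step on a restored edge, goes forward in time along some strand. Every grid step lowers $\eta$ by $\lambda\ge1/L_0$. So from a vertex on one of $\rho_1,\dots,\rho_n$ we reach $\rho_0$ in $(nK)^{O(1)}$ steps, and therefore $\theta(v)\le(nK)^{O(1)}W_0$. Below $\rho_0$ the same holds, by reversing time. As $0\in\Psi$, an edge $vv'$ has weight at most $\theta(v)+\theta(v')$. Each ring has $O(L_0)$ edges, so the required bound follows. ∎

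### 4.5. *Shortening the Tube*

LEMMA 4.11. *The graph $H$ has capacities $c'$, with the same cut function as $c$, under which some edge has infinite capacity in both directions.*

*Proof.* By Lemma 4.10 we may assume that $\pi=(\pi_1,-\lambda\pi_1)$, with $\pi_1>0$ and $0\le\lambda\le1$. Define the *height* of $(x,y)$ to be $y+\lfloor\lambda x\rfloor$. It is invariant under $\pi$. A step forward in time raises the height by 0 or 1, and a vertical step raises it by 1. By Lemma 4.9(i), every strand passes through all the heights considered below.

We need a multiple $T\ge2$ of $\pi_1$, with $T=K^{O(1)}$, such that $u(s+2T)=u(s)$ whenever $s$ is the time of a point of height 0. If $\lambda<1$, Lemma 4.9(iii) provides it. If $\lambda=1$, then height equals time. In this case $u$ takes the same value at two of the first $O(K)$ multiples of $4\pi_1$, and we measure time and height from the earlier one.

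Thus, if a point $a$ of height 0 lies on a strand, so does $a+(T,T)$. Put $\ell=(1+\lambda)T$. Then
$$(T,T)=(0,\ell)+(T/\pi_1)\,\pi . \tag{3}$$

The vertical segments from height 0 to height $\ell$ give $\pi_1$ disjoint paths in $D$, which we call *tracks*. Call an edge of $D$ *inner* if it has an end in a node of height strictly between 0 and $\ell$. All edges of tracks are inner, and some inner edge lies on no track.

For each strand, taken modulo $\pi$, let $a$ be its last point of height 0. By (3), the track that starts in the node $\Phi(a)$ ends in the node $\Phi(a+(T,T))$. The strand contains all vertices of both nodes. Its subpath between the two ends of this track is its *passage*. Circuits use inner edges only within passages. Each track receives at most one red passage, which runs upward, and at most one blue passage, which runs downward.

Define $c'$ as follows. If a track receives a passage in a given direction, give its darts in that direction nonnegative lengths that sum to the length of the passage. Give all other inner darts infinite length. Leave the remaining darts unchanged.

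Let $f$ be any balanced function. Its potential on $\tilde D$ increases by a constant $P_f$ under translation by $\pi$. By (3), replacing an upward track by its passage changes the sum of $f$ by $(T/\pi_1)P_f$. For a downward track the change is the negative of this. Moreover, a closed curve around the tube crosses exactly the edges between heights 0 and 1. So every closed walk in $D$ goes from height 0 to height 1 as often as it goes back. Therefore, *exchanging all tracks and passages in a closed walk preserves the sum of every balanced function.*

Let $S$ be an $R$-cut of finite $c'$-capacity, and split $\delta^+(S)$ into simple cycles. They use inner edges only by traversing whole tracks. Replace these tracks by their passages. We obtain closed walks of total $c$-length $c'(\delta^+(S))$. A $c$-flow of maximum $R$-value sums to $b(R)$ on $\delta^+(S)$, and hence also on these walks. Thus $c'(\delta^+(S))\ge b(R)$.

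Conversely, split $\delta^+(S_R)$ into circuits, and replace their passages by tracks. We obtain closed walks of total $c'$-length $b(R)$. Every $c'$-flow sums to its $R$-value on these walks, so this value is at most $b(R)$. The two cut functions are therefore equal. ∎

We can now prove the main result of the paper.

THEOREM 4.1. *Every directed planar network with $q$ terminals has a mimicking minor with $2^{O(q)}$ vertices. If the network has a plane embedding in which $p$ faces cover all terminals, then it has a mimicking minor with $q^{O(p)}$ vertices.*

*Proof.* The edge given by Lemma 4.11 could be contracted, which contradicts the irreducibility of $H$. So the map $\Phi$ does not exist, and $\hat D$ has $K^{O(1)}$ nodes by Lemma 4.8. Since the degrees in $D$ are at most $2K$, the network $H$ has $K^{O(1)}$ edges.

A circuit is determined by the set $R$ of terminals on its left, so $K\le2^q$. Suppose that $p$ faces cover the terminals. This property is inherited by minors and by components. Both sides of a circuit are connected in $H$, so on each of these faces the terminals in $R$ form a cyclic interval. There are at most $q^2$ choices per face, and hence $K\le q^{2p}$. Summing over the at most $q$ components of an irreducible mimicking minor completes the proof. ∎

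## 5. APPROXIMATE MIMICKING MINORS

In this section we show that Theorem 3.1 depends on exactness. We use the labeled graph minor theorem of Robertson and Seymour [13] in the following form: every infinite sequence of graphs with the same finite terminal set has an infinite subsequence in which each graph is a minor, in the sense of Section 2.2, of all later ones. The only difficulty is that the cut values may have widely different scales.

THEOREM 5.1. *For all $q$ and $\varepsilon>0$ there is a number $n(q,\varepsilon)$ with the following property. Every directed network with $q$ terminals and cut function $b$ has a minor with at most $n(q,\varepsilon)$ vertices, and capacities on this minor, whose cut function $b'$ satisfies $(1-\varepsilon)b\le b'\le(1+\varepsilon)b$.*

*Proof.* Suppose that for every $k$ there is a network $G_k$, with cut function $b_k$, that has no such minor with at most $k$ vertices. Pass to a subsequence in which each graph is a minor of all later ones, the zeros of $b_k$ do not depend on $k$, and all ratios of nonzero cut values converge in $[0,\infty]$.

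Put the sets $R$ of value zero in level 0. The other sets fall into levels $1,\dots,r$, where $r\ge1$, with positive scales $\lambda_{k,j}$. Here $b_k(R)/\lambda_{k,j}$ has a finite positive limit for every $R$ of level $j$, and $\lambda_{k,j}/\lambda_{k,j+1}\to0$.

Fix a small $\xi>0$. Choose $k$ so large that from $k$ on all these quotients $b_k(R)/\lambda_{k,j}$ are within a factor $1+\xi$ of their limits. We also require, for every $R$ of positive level, that the values $b_k(R')$ of all sets of lower level sum to at most $\xi\,b_k(R)$. Then choose $l>\max\{k,|V(G_k)|\}$ so large that $\mu_j=\lambda_{l,j}/\lambda_{k,j}$ increases with $j$. Put $\mu_0=0$.

Fix a minimum cut $S_R$ in $G_k$ for each $R$. The level of a dart is the lowest level of a set $R$ such that the dart belongs to $\delta^+(S_R)$, or $r$ if there is no such set. Multiply the capacity of each dart of level $j$ by $\mu_j$, and let $b'$ be the new cut function.

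Sets of level 0 keep the value zero. Let $R$ have level $j\ge1$. All darts leaving $S_R$ have level at most $j$, so $b'(R)\le\mu_jb_k(R)$. The darts of level below $j$ had total capacity at most $\xi\,b_k(R)$, so $b'(R)\ge(1-\xi)\mu_jb_k(R)$. Finally, $\mu_jb_k(R)$ is within a factor $(1+\xi)^2$ of $b_l(R)$. For small $\xi$, the graph of $G_k$ with these capacities is thus a minor of the required kind for $G_l$. It has fewer than $l$ vertices, a contradiction. ∎

## 6. CLOSING REMARKS

The outerplanar theorem of [1] extends to all directed planar networks, with size still singly exponential in $q$, and it fails for networks of tree-width 7. We have not tried to optimize the exponent in Theorem 4.1. Its proof gives no efficient algorithm, and the proof of Theorem 5.1 gives no explicit bound. Both would be worth having. The networks $N_m$ become planar when four vertices are deleted. We do not know whether one such vertex is enough to rule out small mimicking minors, or whether Theorem 4.1 extends to surfaces of higher genus.
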